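# EXACT EXPONENTS FOR SPARSE PRECONDITIONING OF OPERATOR NETWORKS WITH VARIATIONAL LOSS ON UNIFORM MESHES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much an explicitly stored sparse preconditioner can improve the variational loss of a finite element operator network. We treat linear elements on uniform dyadic meshes of the $d$-dimensional cube, for coercive elliptic equations with Lipschitz coefficients. Let $A$ be the $N\times N$ stiffness matrix, and fix a non-integer $s>1$. Among all matrices $P$ with at most $sN$ nonzeros, with any pattern and any number of rows, the smallest condition number of $PA$ has order exactly $\kappa(A)^{1/\mu_{\lfloor s\rfloor}}$. Here $\mu_j=1+(\mu_{j-1}+\mu_{j-d-1})/2$, with $\mu_j=0$ for $j\le0$. In two dimensions the successive exponents are $1,\ 2/3,\ 4/7,\ 8/19,\dots$ The optimum is attained by adding $o(N)$ test functions to the loss, built on the pattern of the multivariate secant method. The lower bound limits the rate that the restricted strong convexity analysis of these networks can certify. For worst-case loads and the step sizes of that analysis, up to the inverse smoothness constant, it also limits the speed of gradient descent itself.

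## 1 INTRODUCTION

Neural networks are now used both to solve single partial differential equations (Raissi et al., 2019) and to learn solution operators (Lu et al., 2021). The Finite Element Operator Network (FEONet) (Lee et al., 2023) and its Legendre–Galerkin counterpart (Choi et al., 2023) learn such operators without labeled data. They predict the coefficients of the solution in a fixed basis and minimize the squared residual of the Galerkin system $A\alpha=g$.

This loss inherits the conditioning of $A$. Using restricted strong convexity (RSC) (Banerjee et al., 2022), Anonymous (n.d.) obtained a rate for gradient descent (GD) that scales with $\kappa(A)^{-2}$. We call this work the source paper. It proposes to replace $A$ by $PA$ and tests two choices of $P$. One is diagonal, with $N$ entries. The other is $A^{-1}$, which is dense in general. Hong et al. (2024) use a sparse approximate inverse, which lies between the two.

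These works leave open how much a given number of entries can achieve. The question has a special form for a residual loss. Only $P^\top P$ enters the loss, so $P$ need not be square, symmetric, local, or close to $A^{-1}$. Each row of $P$ is a test function, and the budget limits the total support of the test functions. A lower bound must therefore cover every arrangement of supports. To our knowledge, the optimal growth exponent for this problem was not known. For linear elements on uniform dyadic meshes of a cube, and coercive problems with Lipschitz coefficients, we prove the following.

- **A lower bound for every sparsity pattern.** Let $S\ge1$ be an integer and fix $s<S+1$. Every $P$ with at most $sN$ nonzeros, square or not, satisfies $\kappa(PA)\ge c\,\kappa(A)^{1/\mu_S}$.

- **A matching construction.** For each fixed $s>S$, an explicit $P$ with $(1+o(1))N$ rows and at most $sN$ nonzeros satisfies $\kappa(PA)\le C\kappa(A)^{1/\mu_S}$. The bounds match without logarithmic factors, in every dimension.

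- **Consequences for training.** For $s<S+1$, the RSC rate is at most $C\kappa(A)^{-2/\mu_S}$. For worst-case loads and steps bounded by the inverse smoothness constant of the source paper, GD needs at least $c\,\kappa(A)^{2/\mu_S}$ iterations to halve the error. For $s>S$, this exponent is attained when only the output layer is trained on well-conditioned features.

## 2 PRELIMINARY

We first fix notation for the network and then describe the discretization and the loss.

### 2.1 NEURAL NETWORKS

The network maps an input $\omega$ to
$$\widehat\alpha(\omega;\theta)=m^{-1/2}V\alpha^{(L)}(\omega)\in\mathbb R^N .$$
Here $\alpha^{(L)}(\omega)\in\mathbb R^m$ is the last hidden layer, and $\theta$ collects $V$ and the hidden weights. We assume that $\widehat\alpha$ is differentiable in $\theta$. The form of the hidden layers plays no role. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm.

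### 2.2 OPERATOR NETWORK WITH THE PRECONDITIONED VARIATIONAL LOSS

On $D=(0,1)^d$, with homogeneous Dirichlet conditions, consider
$$B(u,v)=\int_D \boldsymbol a\nabla u\cdot\nabla v+(\boldsymbol b\cdot\nabla u+c_0u)\,v\,dx .$$
Let $n\ge2$ be a power of two and let $h=1/n$. We use continuous piecewise linear elements on the Kuhn triangulation, which splits each grid cube into $d!$ simplices. The nodal basis functions $\phi_x$ are indexed by $X=\{1,\dots,n-1\}^d$, so $N=(n-1)^d$. The stiffness matrix is $A_{xy}=B(\phi_y,\phi_x)$. For the Poisson equation it equals $h^{d-2}A_0$, where
$$(A_0v)(x)=\sum_{i=1}^d\big(2v(x)-v(x+e_i)-v(x-e_i)\big)$$
with zero boundary values.

Take inputs $\omega_1,\dots,\omega_M$, load vectors $g_1,\dots,g_M$, and a matrix $P$ with $N$ columns and rank $N$. The preconditioned loss is
$$\mathcal L_P(\theta)=\frac1{2M}\sum_{i=1}^M\big\|P\big(A\widehat\alpha(\omega_i;\theta)-g_i\big)\big\|^2=\frac12\|PA\,\mathcal E(\theta)\|_F^2. \tag{1}$$
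The error matrix $\mathcal E(\theta)$ has columns $M^{-1/2}(\widehat\alpha(\omega_i;\theta)-A^{-1}g_i)$. A row $p$ of $P$ tests the equation against the function $\sum_xp(x)\phi_x$. The loss vanishes exactly when the network returns the Galerkin solutions.

We write $\operatorname{nnz}(P)$ for the number of nonzeros of $P$, and $\kappa(PA)$ for the ratio of the largest to the smallest of the $N$ singular values of $PA$.

## 3 SPARSITY AND THE CONDITION NUMBER

This section states the main theorem, derives its consequences for training, and explains where the exponent comes from.

### 3.1 THE OPTIMAL EXPONENT

**Assumption 1** (Coefficients). *The functions $\boldsymbol a$, $\boldsymbol b$ and $c_0$ are Lipschitz, and $\boldsymbol a$ is symmetric and uniformly positive definite.*

**Assumption 2** (Coercivity). *The form $B$ is coercive on $H_0^1(D)$.*

Throughout, $S\ge1$ is an integer and $s\ge1$ is real. The positive constants $c$ and $C$, and those implicit in $\asymp$, may depend on $d$, $s$, $S$ and the coefficients. They never depend on $n$ or $P$.

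**Definition 3.1.** *The optimal condition number at budget $s$ is*
$$\kappa_s(A)=\inf\{\kappa(PA):\ \operatorname{rank}P=N,\ \operatorname{nnz}(P)\le sN\},$$
*where $P$ may have any number of rows. We also set $\mu_j=0$ for $j\le0$ and*
$$\mu_j=1+\tfrac12(\mu_{j-1}+\mu_{j-d-1}),\qquad j\ge1. \tag{2}$$

Taking differences in (2) shows that $0=\mu_0<\mu_1<\mu_2<\cdots$. The number $\mu_S$ is the expected number of fair coin tosses needed to collect at least $S$ points, when heads scores $1$ and tails scores $d+1$. Wald's identity therefore gives
$$\frac{2S}{d+2}\le\mu_S\le\frac{2(S+d)}{d+2}. \tag{3}$$

The theorem rests on three lemmas. The first is a standard reduction to the Laplacian.

**Lemma 3.2.** *Under Assumptions 1 and 2, $\kappa(PA)\asymp\kappa(PA_0)$ for every $P$ of rank $N$. In particular, $\kappa(A)\asymp n^2$.*

*Proof.* See Appendix B.1. $\square$

**Lemma 3.3.** *Let $s<S+1$. Every $P$ of rank $N$ with $\operatorname{nnz}(P)\le sN$ satisfies $\kappa(PA_0)\ge c\,n^{2/\mu_S}$.*

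*Proof.* See Appendix B.3. $\square$

**Lemma 3.4.** *Let $s>S$. There is a matrix $P$, consisting of the identity and $o(N)$ further rows, such that $\operatorname{nnz}(P)\le sN$ and $\kappa(PA_0)\le C\,n^{2/\mu_S}$.*

*Proof.* The matrix is built in Section 4 and analyzed in Appendix B.4. $\square$

**Theorem 3.5** (Optimal sparse preconditioning). *Consider the discretization of Section 2.2 under Assumptions 1 and 2. For every fixed $s\in(S,S+1)$,*
$$c\,\kappa(A)^{1/\mu_S}\ \le\ \kappa_s(A)\ \le\ C\,\kappa(A)^{1/\mu_S}. \tag{4}$$
*The lower bound holds for all $s<S+1$, and the upper bound holds for all $s>S$.*

*Proof.* Lemma 3.2 transfers Lemmas 3.3 and 3.4 from $A_0$ to $A$. $\square$

The exponent is thus a staircase in $s$. A budget of $1.99N$ entries improves on no preconditioning by at most a constant factor. A budget of $2.01N$ entries gives order $\kappa(A)^{2/3}$ in every dimension.

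### 3.2 THE IMPACT OF SPARSITY ON CONVERGENCE

Theorem 3.4 of the source paper guarantees that one GD step removes a fraction of the excess loss, and this guaranteed fraction is at most a quantity $r_t$. With $PA$ in place of $A$, its formula for $r_t$ gives
$$r_t\le\kappa(PA)^{-2}\,\frac{q_t}{\varrho^2N}.$$
Here $\varrho$ bounds the parameter gradient of each output, and $q_t$ is a Rayleigh quotient of $M^{-1}\sum_i\nabla_\theta\widehat\alpha(\omega_i)^\top\nabla_\theta\widehat\alpha(\omega_i)$. Hence $q_t\le\varrho^2N$. If $\operatorname{nnz}(P)\le sN$ with $s<S+1$, Theorem 3.5 yields
$$r_t\le C\,\kappa(A)^{-2/\mu_S}$$
for every width and every value of $q_t$.

Diagonal reweighting of the rows of $P$, adaptive or not, adds no nonzeros and obeys the same bound. Using a different $P$ for each sample at the same average budget does not help either. The condition number of a block diagonal matrix is at least that of its sparsest block.

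The next result concerns the iterates themselves.

**Corollary 3.6** (Iteration counts). *In the setting of Theorem 3.5, fix the network, the inputs and the initial parameter $\theta_0$.*

*(a) Let $P$ have rank $N$ and at most $sN$ nonzeros, where $s<S+1$. There are loads with $\|\mathcal E(\theta_0)\|_F=1$ for which the following holds. Suppose that, on a set containing the GD iterates, $\mathcal E$ is $\Gamma$-Lipschitz and*
$$\mathcal L_P(\theta')\le\mathcal L_P(\theta)+\langle\nabla\mathcal L_P(\theta),\theta'-\theta\rangle+\tfrac\gamma2\|\theta'-\theta\|^2$$
*for some $\gamma\ge\Gamma^2\|PA\|^2$. If the step sizes lie in $(0,1/\gamma]$, then $\|\mathcal E(\theta_t)\|_F\le\frac12$ implies $t\ge c\,\kappa(A)^{2/\mu_S}$.*

*(b) Let $s>S$ and take $P$ from Lemma 3.4. Suppose that only $V$ is trained and that the matrix $G_{ik}=\langle\alpha^{(L)}(\omega_i),\alpha^{(L)}(\omega_k)\rangle/(mM)$ is invertible. For all loads, GD with step size $(\|PA\|^2\|G\|)^{-1}$ halves $\|\mathcal E\|_F$ within $C\kappa(G)\kappa(A)^{2/\mu_S}$ steps.*

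*Proof.* See Appendix B.5. $\square$

The smoothness constant in Lemma 3.3 of the source paper has the form required in (a), with $\Gamma^2=\varrho^2N$.

### 3.3 RELATION BETWEEN THE EXPONENT AND MULTILEVEL METHODS

This subsection is informal and is not used in the proofs. The matrix $PA_0$ is well conditioned when the rows of $P$ represent every grid function stably in the discrete $H^2$ norm. On a cube of side $\ell$, an $H^2$ function is affine up to an error of order $\ell^2$. A conventional multilevel method renews this affine approximation on each level, which takes at least $d+1$ functions per node. A budget of $S$ then pays for $\lceil S/(d+1)\rceil$ levels, counting the finest, and suggests the exponent $1/\lceil S/(d+1)\rceil$.

It is better to renew only one of the $d+1$ interpolation values on each level. With scales $\ell_1>\ell_2>\cdots$, the approximation on level $j$ takes its value from scale $\ell_j$ and its oldest slope from scale $\ell_{j-d}$. Its error is of order $\ell_j\ell_{j-d}$. Correcting the previous level by functions that vary on scale $\ell_j$ therefore costs a factor
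$$\frac{\ell_{j-1}\,\ell_{j-d-1}}{\ell_j^2}. \tag{5}$$
Making these factors equal gives the recursion (2). The proof of Lemma 3.3 finds such scales inside an arbitrary sparsity pattern and shows that the cost (5) is unavoidable.

In the coin game, $\lceil S/(d+1)\rceil$ is the smallest possible number of tosses, while $\mu_S$ is the mean. So $\mu_S$ is strictly larger for every $S\ge2$. By (3), the ratio of the two tends to $2(d+1)/(d+2)$.

## 4 A SECANT ALGORITHM FOR THE TEST FUNCTIONS

We now construct the matrix of Lemma 3.4. For $S=1$, or for bounded $n$, the identity suffices. So let $S\ge2$ and let $n$ be large. We introduce the notation first and then state the algorithm.

**Cubes and cutoffs.** A *cube* of side $\ell$ is a set $Q=a_Q+\{0,\dots,\ell-1\}^d\subset\mathbb Z^d$. It is *dyadic* if $\ell$ is a power of two and $a_Q\in\ell\mathbb Z^d$. We write $3Q$ for the concentric cube of side $3\ell$, and we put $Q_0=\{0,\dots,n-1\}^d$.

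Fix $\varepsilon\in(0,\frac14)$. Let $\chi$ be the convolution of $\mathbf 1_{[0,1]}$ with a smooth even probability density supported in $[-\varepsilon,\varepsilon]$. Set
$$\chi_Q(x)=\prod_{i=1}^d\chi\big((x-a_Q)_i/\ell\big),\qquad \zeta=\chi_{Q_0}.$$
The functions $\chi_Q$ of the dyadic cubes of one size sum to $1$.

**Levels.** Put $K=n^{2/\mu_S}$. For $j\le S$, let $\ell_j$ be the largest power of two not exceeding $nK^{-\mu_j/2}$. Then $\ell_j=n$ for $j\le0$, and $\ell_S=1$. For $1\le j\le S$, the recursion (2) gives
$$\ell_{j-1}\ell_{j-d-1}\le4K\ell_j^2,\qquad \ell_j/\ell_{j-1}\to0\ \text{ as }n\to\infty. \tag{6}$$
For $1\le j<S$, the cubes of *level* $j$ are the dyadic cubes of side $\ell_j$ inside $3Q_0$. Level $0$ consists of a formal root whose cutoff is the constant $1$. The *parent* of a cube is the cube of the previous level that contains it, or the root if $j=1$.

**Nodes.** Let $[i]\in\{1,\dots,d\}$ be congruent to $i$ modulo $d$. For a cube $Q$ of level $j$ with ancestors $Q_1\supset\dots\supset Q_j=Q$, define
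$$z_i=a_{Q_i}+4d\,\ell_i\,e_{[i]}\quad(1\le i\le j),\qquad z_i=4d\,n\,e_{[i]}\quad(1-d\le i\le0).$$
Let $\psi_Q$ be an affine function that vanishes at $z_{j-d},\dots,z_{j-1}$ and satisfies $\max_{3Q}|\psi_Q|=1$.

**Boundary conditions.** Let $\mathcal G$ be the group generated by the reflections in the hyperplanes $x_i\in n\mathbb Z$. For a finitely supported $f$ on $\mathbb Z^d$, define its *folding* by
$$(\mathcal Ff)(x)=\sum_{\tau\in\mathcal G}\det(\tau)f(\tau x),\qquad x\in X.$$

---
**Algorithm 1** Sparse test functions for the variational loss.

**Input** $n$, $S$, $\varepsilon$

1. Start from $P=I$.
2. For $j=1,\dots,S-1$, take each $Q$ of level $j$ and each $Q'$ of level $j-1$ with $\chi_Q\chi_{Q'}\not\equiv0$. Append the rows $\mathcal Ff$, where
$$f=\ell_j^{\,2-d/2}\,\zeta\,\chi_Q\,\chi_{Q'}\,\psi. \tag{7}$$
   - If $Q'$ is the parent of $Q$, use only $\psi=\psi_Q$.
   - Otherwise, use $\psi=1$ and $\psi=(x-a_Q)_i/\ell_j$ for $i=1,\dots,d$.

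**Output** $P$

---

Rows of the second kind live in thin layers around the faces of the cubes. Outside these layers, each level adds at most one nonzero per node. The algorithm does not use the coefficients of the equation.

## 5 NUMERICAL VALUES

Table 1 evaluates the exponent in (4). The entries come from the recursion (2), and we report no training experiments. The exponents for the iteration counts in Corollary 3.6 are twice as large.

| Budget $s$ | $(1,2)$ | $(2,3)$ | $(3,4)$ | $(4,5)$ | $(5,6)$ | $(6,7)$ |
|---|---|---|---|---|---|---|
| $d=1$ | $1$ | $2/3$ | $4/9$ | $8/23$ | $16/57$ | $32/135$ |
| $d=2$ | $1$ | $2/3$ | $4/7$ | $8/19$ | $16/47$ | $32/107$ |
| $d=3$ | $1$ | $2/3$ | $4/7$ | $8/15$ | $16/39$ | $32/95$ |

Table 1: The exponent of $\kappa(A)$ in the optimal condition number $\kappa_s(A)$.

## 6 CONCLUSION AND LIMITATIONS

For linear elements on uniform dyadic meshes of a cube, under Assumptions 1 and 2, we found the order of the best condition number at every fixed non-integer budget $s>1$. This determines how far explicit sparse preconditioning can improve the condition-number factor in the RSC rate.

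Several questions remain open. At an integer budget $s=S\ge2$, we only obtain bounds with the two neighboring exponents $1/\mu_S$ and $1/\mu_{S-1}$. The lower bound covers square matrices, but our optimal matrix has $o(N)$ extra rows, and we do not know whether a square one can match it. We do not treat unstructured meshes or spectral bases. The results are asymptotic in $n$, and the constants may be large, especially when $s$ is near an integer.

Finally, the budget counts the entries of the assembled matrix $P$. A multigrid cycle has many more entries when assembled, although it can be applied in $O(N)$ operations. Our lower bound does not restrict such implicit preconditioners.

## REFERENCES

Anonymous. Understanding optimization of operator networks with variational loss for solving PDEs. Manuscript, n.d.

M. Bachmayr, W. Dahmen, C. Duan, and M. Oster. Preconditioning and numerical stability in neural network training for parametric PDEs. arXiv:2601.23185, 2026.

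A. Banerjee, P. Cisneros-Velarde, L. Zhu, and M. Belkin. Restricted strong convexity of deep learning models with smooth activations. arXiv:2209.15106, 2022.

B. Bojarski and P. Hajłasz. Pointwise inequalities for Sobolev functions and some applications. *Studia Math.*, 106, 1993.

J. H. Bramble, J. E. Pasciak, and J. Xu. Parallel multilevel preconditioners. *Math. Comp.*, 55, 1990.

F. Brarda, T. Xu, V. Kalantzis, R. P. Li, and Y. Xi. Factored sparse approximate inverse preconditioning via spectral optimization. arXiv:2606.22742, 2026.

S. C. Brenner. Lower bounds in domain decomposition. *Lect. Notes Comput. Sci. Eng.*, 55, 2007.

S. C. Brenner and L. R. Scott. *The Mathematical Theory of Finite Element Methods*. Springer, 2008.

J. Choi, N. Kim, and Y. Hong. Unsupervised Legendre–Galerkin neural network for solving partial differential equations. *IEEE Access*, 11, 2023.

T. De Ryck, F. Bonnet, S. Mishra, and E. de Bézenac. An operator preconditioning perspective on training in physics-informed machine learning. *ICLR*, 2024.

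W. Gao, Z. Qu, M. Udell, and Y. Ye. Scalable approximate optimal diagonal preconditioning. arXiv:2312.15594, 2024.

A. Greenbaum and G. H. Rodrigue. Optimal preconditioners of a given sparsity pattern. *BIT*, 29, 1989.

P. Grisvard. *Elliptic Problems in Nonsmooth Domains*. Pitman, 1985.

M. J. Grote and T. Huckle. Parallel preconditioning with sparse approximate inverses. *SIAM J. Sci. Comput.*, 18, 1997.

P. Hajłasz. Pointwise Hardy inequalities. *Proc. Amer. Math. Soc.*, 127, 1999.

Y. Hong, S. Ko, and J. Lee. Error analysis for finite element operator learning methods for solving parametric second-order elliptic PDEs. arXiv:2404.17868, 2024.

J. Y. Lee, S. Ko, and Y. Hong. Finite element operator network for solving parametric PDEs. arXiv:2308.04690, 2023.

L. Lu, P. Jin, G. Pang, Z. Zhang, and G. E. Karniadakis. Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators. *Nat. Mach. Intell.*, 3, 2021.

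T. A. Manteuffel and S. V. Parter. Preconditioning and boundary conditions. *SIAM J. Numer. Anal.*, 27, 1990.

J. M. Melenk and I. Babuška. The partition of unity finite element method: basic theory and applications. *Comput. Methods Appl. Mech. Engrg.*, 139, 1996.

M. Raissi, P. Perdikaris, and G. E. Karniadakis. Physics-informed neural networks. *J. Comput. Phys.*, 378, 2019.

E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

S. Wen, S. Mishra, and M. Zeinhofer. Preconditioned physics-informed neural operator training. arXiv:2609.36216, 2026.

P. Wolfe. The secant method for simultaneous nonlinear equations. *Comm. ACM*, 2, 1959.

## A RELATED WORKS

**Preconditioning in scientific machine learning.** De Ryck et al. (2024) connect the training of physics-informed models to the conditioning of the differential operator. Hong et al. (2024) bound the errors of FEONet in terms of $\kappa(A)$, and the source paper treats its optimization. Wen et al. (2026) obtain mesh-independent conditioning for elliptic problems by using a multigrid cycle in the loss (1). Bachmayr et al. (2026) use multilevel frames to represent the network output. These works analyze or construct particular preconditioners, whereas Theorem 3.5 optimizes over all matrices within an entry budget.

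**Sparse and optimal preconditioners.** Sparse approximate inverses are usually chosen by minimizing a Frobenius norm (Grote & Huckle, 1997). Greenbaum & Rodrigue (1989), Gao et al. (2024) and Brarda et al. (2026) study spectral optimization over prescribed patterns or subspaces. Brenner (2007) surveys lower bounds for specific domain decomposition methods. In our problem the pattern itself is free.

**Origins of the techniques.** The lower bound uses Calderón–Zygmund stopping cubes (Stein, 1970) and lattice versions of the pointwise inequalities of Bojarski & Hajłasz (1993) and Hajłasz (1999). The upper bound uses stable multilevel decompositions (Bramble et al., 1990) and local polynomials joined by a partition of unity (Melenk & Babuška, 1996). Replacing one of $d+1$ interpolation points at a time is the idea of the secant method of Wolfe (1959). Lemma 3.2 is a norm equivalence of the type studied by Manteuffel & Parter (1990).

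## B PROOFS

### B.1 PROOF OF LEMMA 3.2

Let $B_1,B_2$ be the form $B$ and the form $\int_D\nabla u\cdot\nabla v$, in either order. For $v_h$ in the finite element space $V_h$, put
$$|v_h|_i=\sup_{0\ne w_h\in V_h}\frac{B_i(w_h,v_h)}{\|w_h\|_{L^2}}.$$
Choose $f\in V_h$ with $(w_h,f)=B_1(w_h,v_h)$ for all $w_h\in V_h$, so that $\|f\|_{L^2}=|v_h|_1$. Let $v\in H^1_0(D)$ solve $B_1(w,v)=(w,f)$ for all $w\in H^1_0(D)$.

By coercivity and Assumption 1, the lower-order terms in the equation for $v$ have $L^2$ norm at most $C\|f\|_{L^2}$. On a convex domain, a symmetric uniformly elliptic divergence-form operator with Lipschitz coefficients is an isomorphism from $H^2\cap H^1_0$ onto $L^2$ (Grisvard, 1985, Theorem 3.2.1.2). Hence $\|v\|_{H^2}\le C\|f\|_{L^2}$. Since $v_h$ is the Galerkin approximation of $v$, we have $\|v-v_h\|_{H^1}\le Ch\|f\|_{L^2}$ (Brenner & Scott, 2008). Integration by parts and the inverse inequality $\|w_h\|_{H^1}\le Ch^{-1}\|w_h\|_{L^2}$ give
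$$|B_2(w_h,v_h)|\le|B_2(w_h,v)|+|B_2(w_h,v_h-v)|\le C\|w_h\|_{L^2}\|f\|_{L^2}.$$
Thus $|v_h|_2\le C|v_h|_1$, and the two norms are equivalent.

The $L^2$ norm on $V_h$ is comparable to $h^{d/2}$ times the Euclidean norm of the nodal values. So $\|A^\top p\|\asymp h^{d-2}\|A_0p\|$ for all $p$, and all singular values of $A_0^{-1}A$ are comparable to $h^{d-2}$. The lemma follows from $PA=(PA_0)(A_0^{-1}A)$ and $\kappa(A_0)\asymp n^2$. $\square$

### B.2 ESTIMATES ON THE LATTICE

Extend $v\in\mathbb R^X$ to $\mathbb Z^d$ so that it is odd across every hyperplane $x_i\in n\mathbb Z$. The extension is $2n$-periodic and vanishes on these hyperplanes. Let $\partial_iv(x)=v(x+e_i)-v(x)$ and $|\partial^2v|^2=\sum_{i,k}|\partial_i\partial_kv|^2$, and let $\Delta$ be the Laplacian of $\mathbb Z^d$. Define
$$\mathcal Mv(x)=\sup_{Q\ni x}\operatorname{avg}_Q|\partial^2v|,\qquad T_x(y)=v(x)+\sum_i\partial_iv(x)(y_i-x_i),$$
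where the supremum is over all cubes containing $x$.

We often use the following elementary fact. An affine function bounded by $1$ on a cube of side $\ell\ge2$ has slopes at most $4/\ell$. It is therefore bounded by a constant within distance $C\ell$ of the cube.

**Lemma B.1.**

*(a) $\sum_{x\in3Q_0}\mathcal Mv(x)^2\le C\|A_0v\|^2$.*

*(b) If $Q$ has side $\ell$ and $x\in Q$, then $\operatorname{avg}_Q|v-T_x|\le C\ell^2\mathcal Mv(x)$.*

*(c) Let $0<\delta\le1$, let $Q$ have side $\ell\ge4/\delta$, and let $E\subset Q$ satisfy $|E|\ge\delta|Q|$. Every affine $\pi$ satisfies $\max_Q|\pi|\le(32d/\delta)\operatorname{avg}_E|\pi|$.*

*Proof.* (a) Summation by parts over one period gives $\sum|\partial^2v|^2=\sum|\Delta v|^2=2^d\|A_0v\|^2$. The Hardy–Littlewood maximal operator is bounded on $\ell^2$ of the discrete torus, with a constant depending only on $d$.

(b) For any $f$, changing one coordinate at a time gives
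$$\operatorname{avg}_Q|f-\operatorname{avg}_Qf|\le\ell\sum_i\operatorname{avg}_Q|\partial_if|.$$
Apply this along nested cubes from $Q$ down to $\{x\}$, halving the side and rounding up at each step. Successive volumes differ by a factor of at most $2^d$, and the sides sum to at most $C\ell$. Telescoping the averages gives
$$\operatorname{avg}_Q|f-f(x)|\le C\ell\max_{x\in Q'\subset Q}\sum_i\operatorname{avg}_{Q'}|\partial_if|.$$
Used with $f=\partial_iv$, this bounds $\operatorname{avg}_{Q'}|\partial_iv-\partial_iv(x)|$ by $C\ell\mathcal Mv(x)$ whenever $x\in Q'\subset Q$. Now use it with $f=v-T_x$, for which $f(x)=0$ and $\partial_if=\partial_iv-\partial_iv(x)$.

(c) Normalize $\max_Q|\pi|=1$. The claim is clear if $|\pi|\ge\frac12$ on $Q$. Otherwise some slope has modulus at least $1/(2d\ell)$. Each lattice line of $Q$ in that direction then has at most $\delta\ell/4+1\le\delta\ell/2$ points with $|\pi|\le\delta/(16d)$. So $|\pi|>\delta/(16d)$ on at least half of $E$. $\square$

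### B.3 PROOF OF LEMMA 3.3

Since $\kappa\ge1$, we may assume that $n$ is large. Normalize $\|PA_0\|=1$, so that every row $p_i$ satisfies $\|A_0p_i\|\le1$. It suffices to find $r\ne0$ with $\|A_0^{-1}r\|\ge c\,n^{2/\mu_S}\|Pr\|$.

**Step 1: Cutting the rows into pieces.** Fix $\varepsilon\in(0,1)$ with $s<(1-\varepsilon)(S+1)$. A *piece* of row $i$ is a maximal dyadic cube $Q\subset Q_0$ on which $p_i$ has at least $(1-\varepsilon)|Q|$ nonzero values. Equal cubes from different rows count as different pieces. The pieces of one row are disjoint. They cover its support, because a single point of the support meets the density condition. The total volume of all pieces is at most $sN/(1-\varepsilon)$.

If a piece $Q$ of row $i$ has side $\ell<n$, then
$$|p_i(x)|\le C\ell^2\mathcal Mp_i(x)\qquad(x\in Q). \tag{8}$$
To see this, let $\widehat Q$ be the smallest dyadic cube that strictly contains $Q$ and has side at least $4/\varepsilon$. It lies in $Q_0$ and has side at most $C\ell$. By maximality, $p_i$ vanishes on a subset $Y\subset\widehat Q$ with $|Y|\ge\varepsilon|\widehat Q|$. Lemma B.1(c) and (b), with $v=p_i$, give
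$$|p_i(x)|=|T_x(x)|\le C\operatorname{avg}_Y|T_x|\le C\operatorname{avg}_{\widehat Q}|p_i-T_x|\le C\ell^2\mathcal Mp_i(x).$$

List the pieces containing a point by decreasing size, breaking ties by row index. The predecessors of a piece are the same at all of its points, so its position in the list is well defined. We call this position its *depth*. Pieces of equal depth are disjoint. If two pieces meet, the one of smaller depth contains the other.

**Step 2: Finding a gap between scales.** At most $sN/((1-\varepsilon)(S+1))$ points lie in more than $S$ pieces. Since $N\ge(n/2)^d$, there is a constant $\delta\in(0,1)$ such that
$$E'=\{x\in X:\ x\text{ lies in at most }S\text{ pieces}\}$$
has at least $2S\delta n^d$ elements. Fix powers of two $J$ and $\ell_*$, independent of $n$, with
$$\tfrac12\delta J^d-4dJ^{d-1}\ge3^dS,\qquad \ell_*\ge\max\{16J,S\}/\delta .$$
Assume $n>\ell_*$. In this proof we put $K=(n/\ell_*)^{2/\mu_S}>1$.

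The columns of $P$ are linearly independent. In particular, every point of $X$ lies in a piece. Points of $E'$ with the same deepest piece have the same list, so their columns are supported on a common set of at most $S$ rows. Hence at most $S$ points of $E'$ share a deepest piece.

There are at most $S(n/\ell_*)^d$ pieces with depth at most $S$ and side greater than $\ell_*$. Remove from $E'$ the points whose deepest piece has side greater than $\ell_*$. This removes at most $S^2(n/\ell_*)^d\le S\delta n^d$ points, so at least $S\delta n^d$ remain.

For a remaining point $x$, let $\ell_j(x)$ be the side of its piece of depth $j$, and put $\ell_j(x)=n$ for $j\le0$. Let $j_*\le S$ be the first index with $\ell_{j_*}(x)\le\ell_*$. We claim that some $j\in[1,j_*]$ satisfies
$$K\ell_j(x)^2\le\ell_{j-1}(x)\,\ell_{j-d-1}(x),\qquad \ell_{j-1}(x)>\ell_*. \tag{9}$$
The second inequality holds for every $j\le j_*$. If the first failed for all $j\in[1,j_*]$, induction with (2) would give $\ell_j(x)>nK^{-\mu_j/2}$ for these $j$. Then $\ell_{j_*}(x)>nK^{-\mu_S/2}=\ell_*$, a contradiction.

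By the pigeonhole principle, a single index $j\le S$ satisfies (9) on a set $E\subset E'$ with $|E|\ge\delta n^d$. Fix this $j$. For $i\le0$, regard $Q_0$ as the only cube of depth $i$, attached to no row. The cubes of depth $j-d-1$ are disjoint and cover $E$. So one of them, $R$, satisfies $|E\cap R|\ge\delta|R|$. Let $\Lambda$ be its side, and replace $E$ by $E\cap R$.

Call a cube of depth $j-1$ a *host* if it meets $E$. The hosts are disjoint, lie in $R$, cover $E$, and have sides greater than $\ell_*$.

**Step 3: A residual orthogonal to all pieces of depth less than $j$.** Split $R$ into $J^d$ dyadic *blocks* of side $\Lambda/J$. In at least $\delta J^d/2$ of them, $E$ has density at least $\delta/2$. The two outermost layers contain at most $4dJ^{d-1}$ blocks. By the choice of $J$, we can greedily select blocks $U_1,\dots,U_S$ such that

- $E$ has density at least $\delta/2$ in each $U_k$,
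- $3U_k\subset X$, and
- $3U_k\cap U_{k'}=\emptyset$ for $k\ne k'$.

A *cell* of $U_k$ is a nonempty intersection $Z=H\cap U_k$ with a host $H$. If $\ell_H$ is the side of $H$, then $Z$ is a dyadic cube of side at least $\ell_H/J\ge16/\delta$. Call $Z$ *dense* if $|E\cap Z|\ge\delta|Z|/4$. The dense cells of $U_k$ have total volume at least $\delta|U_k|/4\ge c\Lambda^d$.

Fix a dense cell $Z$ with host $H$. A piece with depth in $[j-d,j-1]$ that meets $Z$ contains $H$, so there are at most $d$ such pieces. The affine functions form a space of dimension $d+1$. Hence there is an affine $\pi_Z$ with $\max_Z|\pi_Z|=1$ such that
$$r_Z=\ell_H^{-1}\,\pi_Z\,\mathbf 1_{E\cap Z}$$
is orthogonal to the rows of all these pieces. Lemma B.1(c) and the Cauchy–Schwarz inequality give $\langle r_Z,\pi_Z\rangle\ge c|Z|/\ell_H$.

Let $u_0=1$ and $u_i=(x-a_R)_i/\Lambda$ for $1\le i\le d$. The coefficients of $\pi_Z$ in this basis have modulus at most $C\Lambda/\ell_H$. Therefore
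$$\sum_{i=0}^d|\langle r_Z,u_i\rangle|\ge c|Z|/\Lambda .$$
Sum this over the dense cells of $U_k$. We obtain an index $i(k)$ and a signed sum $r_k=\sum_Z\pm r_Z$ over these cells such that
$$\langle r_k,u_{i(k)}\rangle\ge c\Lambda^{d-1}. \tag{10}$$

A piece of depth at most $j-d-1$ that meets $R$ contains $R$, and there are fewer than $S$ such pieces. So we can choose $r=\sum_{k=1}^S\beta_kr_k$, with $\max_k|\beta_k|=1$, orthogonal to their rows. This vector is supported in $E$ and satisfies
$$|r(x)|\le\frac1{\ell_{j-1}(x)}\ \text{ on }E,\qquad \sum_{x\in Q}p_i(x)r(x)=0 \tag{11}$$
for every row $i$ and each of its pieces $Q$ of depth less than $j$. For depths up to $j-d-1$, the sum vanishes by the choice of the $\beta_k$. For depths in $[j-d,j-1]$, it vanishes cell by cell.

**Step 4: Comparing the two norms.** Take $k$ with $|\beta_k|=1$. Multiply $u_{i(k)}$ by a smooth cutoff at scale $\Lambda/J$ that equals $1$ on $U_k$ and vanishes outside $3U_k$. The product $w\in\mathbb R^X$ satisfies $\|A_0w\|\le C\Lambda^{d/2-2}$. By (10),
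$$\|A_0^{-1}r\|\ge\frac{|\langle r,w\rangle|}{\|A_0w\|}\ge c\Lambda^{1+d/2}. \tag{12}$$

Let $E_i$ be the set of points of $E$ that lie in a piece of row $i$ of depth at least $j$. By (11),
$$\langle p_i,r\rangle=\sum_{x\in E_i}p_i(x)r(x).$$
At $x\in E_i$, that piece has side at most $\ell_j(x)$, which is less than $n$ by (9). Also $\ell_{j-d-1}(x)=\Lambda$. So (8), (11) and (9) give
$$|p_i(x)r(x)|\le C\,\frac{\ell_j(x)^2}{\ell_{j-1}(x)}\,\mathcal Mp_i(x)\le C\,\frac\Lambda K\,\mathcal Mp_i(x).$$
The Cauchy–Schwarz inequality and Lemma B.1(a) yield $\langle p_i,r\rangle^2\le C(\Lambda/K)^2|E_i|$. Each point of $E$ lies in at most $S$ pieces, so $\sum_i|E_i|\le S\Lambda^d$. Therefore
$$\|Pr\|\le C\Lambda^{1+d/2}/K.$$
Together with (12), this proves $\kappa(PA_0)\ge cK\ge c\,n^{2/\mu_S}$. $\square$

### B.4 PROOF OF LEMMA 3.4

We use the notation of Section 4, with $S\ge2$ and $K=n^{2/\mu_S}$. The parameter $\varepsilon$ is fixed in Step 2, and $n$ is then taken large. By (6), the following hold for large $n$:

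- The cutoffs of each level sum to $1$ on $\operatorname{supp}\zeta$.
- Each $Q$ is paired in Algorithm 1 with a bounded number of cubes $Q'$.
- For such a pair, $3Q\subset3Q'$ unless $Q'$ is the root.

**Step 1: Properties of folding.** Each orbit of $\mathcal G$ meets $X$ at most once, so folding does not increase the size of a support. The sum defining $\mathcal Ff$ is odd across the reflecting hyperplanes, and $\Delta$ commutes with $\mathcal G$. Hence $A_0\mathcal Ff=-\mathcal F\Delta f$. If $f$ is supported in $3Q_0$, then $\|\mathcal Ff\|\le C\|f\|$.

Since $\chi(1-t)=\chi(t)$, we have
$$\sum_{k\in\mathbb Z}\big(\chi(2k+t)+\chi(2k-t)\big)=\sum_{k\in\mathbb Z}\chi(k+t)=1.$$
Thus $\sum_{\tau\in\mathcal G}\zeta(\tau x)=1$. It follows that $\mathcal F(\zeta v)=v$ for every $v\in\mathbb R^X$, extended as in Appendix B.2.

**Step 2: Counting nonzeros.** The support of $\zeta$ has at most $((1+2\varepsilon)n+1)^d$ points. Fix a level $j$. Call a point of this support *regular* if each of its coordinates is at distance greater than $\varepsilon\ell_i$ from $\ell_i\mathbb Z$, for $i=j-1$ and $i=j$. For large $n$, at most $C_d\varepsilon n^d$ points are not regular, where $C_d$ denotes constants depending only on $d$.

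At a regular point, the only pair with $\chi_Q\chi_{Q'}\ne0$ consists of the cube containing the point and its parent. So at most one function (7) of level $j$ is nonzero there. At any other point, at most $4^d(d+1)$ are nonzero. Hence
$$\operatorname{nnz}(P)\le N+(S-1)(1+C_d\varepsilon)n^d .$$
Since $s>S$, we can fix $\varepsilon$ so that this is at most $sN$ for large $n$. The number of added rows is $O((n/\ell_{S-1})^d)=o(N)$.

**Step 3: The largest singular value.** For $f$ as in (7), the function $\Delta f$ is supported in $3Q\cap3Q_0$ and bounded by $C\ell_j^{-d/2}$. So $\|\Delta f\|\le C$. Each point lies in a bounded number of these supports, which gives
$$\Big\|\sum_f\beta_f\Delta f\Big\|^2\le C\sum_f\beta_f^2$$
for all coefficients $\beta_f$. By Step 1 and $\|A_0\|\le4d$,
$$\|PA_0\|=\|A_0P^\top\|\le C. \tag{13}$$

**Step 4: Stability of interpolation.** Let $Q$ have level $j\ge1$. Every affine function $\pi$ satisfies
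$$\max_{3Q}|\pi|\le C\ell_j\max_{j-d\le i\le j}\frac{|\pi(z_i)|}{\ell_i}. \tag{14}$$
Indeed, for $j-d\le i<j$ and large $n$,
$$z_i-z_j=\ell_i(4d\,e_{[i]}+\xi_i),\qquad\|\xi_i\|_\infty\le3 .$$
These $d$ indices cover all coordinate directions. Choose $i$ so that $[i]$ is a direction in which the slope of $\pi$ has the largest modulus. Then
$$|\pi(z_i)-\pi(z_j)|\ge(4d-3d)\,\ell_i\|\nabla\pi\|_\infty .$$
So $\|\nabla\pi\|_\infty$ is at most twice the maximum on the right of (14). Since $3Q$ lies within distance $C\ell_j$ of $z_j$, the bound (14) follows.

In particular, affine interpolation at $z_{j-d},\dots,z_j$ is uniquely solvable. Every affine function that vanishes at $z_{j-d},\dots,z_{j-1}$ is therefore a multiple of $\psi_Q$.

**Step 5: Local approximations.** Fix $v\in\mathbb R^X$ and extend it as in Appendix B.2. The extension has mean zero on every cube of side $2n$. By Lemma B.1(b), $|T_x|\le Cn^2\mathcal Mv(x)$ at the center of each such cube containing $x$. These centers form a translate of a cube of side $2n$ around $x$. Hence
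$$|T_x(y)|\le Cn^2\mathcal Mv(x)\qquad\text{whenever }\|y-x\|_\infty\le(4d+3)n. \tag{15}$$

For each cube $Q$ of positive level, let $\Pi_Q$ be a best affine approximation of $v$ in $\ell^1(3Q)$. If $Q$ has side $\ell$ and $x\in3Q$, then Lemma B.1(c) and (b) give
$$\max_{3Q}|\Pi_Q-T_x|\le C\operatorname{avg}_{3Q}|\Pi_Q-T_x|\le2C\operatorname{avg}_{3Q}|v-T_x|\le C'\ell^2\mathcal Mv(x). \tag{16}$$

Now let $Q$ have level $j$, with ancestors $Q_i$. Put $y_i=\Pi_{Q_i}(z_i)$ for $1\le i\le j$, and $y_i=0$ for $i\le0$. For $i\ge1$, we have $3Q\subset3Q_i$, and $z_i$ lies within distance $C\ell_i$ of $Q_i$. So (15) and (16) give
$$|y_i-T_x(z_i)|\le C\ell_i^2\mathcal Mv(x)\qquad(x\in3Q,\ \ j-d\le i\le j).$$
Let $\pi_Q$ be the affine function with $\pi_Q(z_i)=y_i$ for $j-d\le i\le j$. To the root we assign the zero function. Applying (14) to $\pi_Q-T_x$ gives
$$\max_{3Q}|\pi_Q-T_x|\le C\ell_j\ell_{j-d}\,\mathcal Mv(x)\qquad(x\in3Q). \tag{17}$$

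Let $(Q,Q')$ be a pair in Algorithm 1, with $Q$ of level $j$. Apply (17) to both cubes, using (15) for $Q'$ if it is the root. With (6), this gives
$$\max_{3Q}|\pi_Q-\pi_{Q'}|\le C\ell_{j-1}\ell_{j-d-1}\min_Q\mathcal Mv\le CK\ell_j^2\min_Q\mathcal Mv. \tag{18}$$
If $Q'$ is the parent of $Q$, then $\pi_Q$ and $\pi_{Q'}$ agree at $z_{j-d},\dots,z_{j-1}$. Their difference is then a multiple of $\psi_Q$.

**Step 6: The smallest singular value.** Let $w_0=0$, and let $w_j=\sum_Q\chi_Q\pi_Q$, summed over the cubes of level $j$. On $\operatorname{supp}\zeta$,
$$w_j-w_{j-1}=\sum_{Q,Q'}\chi_Q\chi_{Q'}(\pi_Q-\pi_{Q'}).$$
By Step 5, $\zeta w_{S-1}=\sum_f\beta_ff$ is a combination of the functions (7). By (18), the coefficients attached to a cube $Q$ of level $j$ satisfy $|\beta_f|\le CK\ell_j^{d/2}\min_Q\mathcal Mv$. Lemma B.1(a) then gives
$$\sum_f\beta_f^2\le CK^2\sum_{x\in3Q_0}\mathcal Mv(x)^2\le CK^2\|A_0v\|^2 .$$
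For $x\in\operatorname{supp}\zeta$, we use $v(x)=T_x(x)$, the bound (17), and (6) with $\ell_S=1$ to obtain
$$|v(x)-w_{S-1}(x)|\le C\ell_{S-1}\ell_{S-d-1}\,\mathcal Mv(x)\le CK\,\mathcal Mv(x).$$
By Step 1,
$$v=\sum_f\beta_f\,\mathcal Ff+\mathcal F\big(\zeta(v-w_{S-1})\big).$$
The last term has norm at most $CK\|A_0v\|$, and we represent it with the identity rows. Thus every $v$ can be written as $v=P^\top\beta$ with $\|\beta\|\le CK\|A_0v\|$.

Given $e\in\mathbb R^X$, apply this to $v=A_0^{-1}e$. Then
$$\|e\|^2=\langle\beta,PA_0e\rangle\le CK\|e\|\,\|PA_0e\| .$$
So $\sigma_{\min}(PA_0)\ge c/K$. Together with (13), this gives $\kappa(PA_0)\le CK$. $\square$

### B.5 PROOF OF COROLLARY 3.6

(a) Let $u$ be a unit vector with $\|PAu\|=\sigma_{\min}(PA)$, and set $g_i=A(\widehat\alpha(\omega_i;\theta_0)-u)$. Then $\|\mathcal E(\theta_0)\|_F=1$ and $\mathcal L_P(\theta_0)=\sigma_{\min}(PA)^2/2$.

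A GD step of size at most $1/\gamma$ lowers the loss by at least $\frac\gamma2\|\theta_{k+1}-\theta_k\|^2$. Summing over the steps and applying the Cauchy–Schwarz inequality gives
$$\|\mathcal E(\theta_t)-\mathcal E(\theta_0)\|_F^2\le\Gamma^2t\sum_{k<t}\|\theta_{k+1}-\theta_k\|^2\le\frac{\Gamma^2t\,\sigma_{\min}(PA)^2}{\gamma}\le\frac t{\kappa(PA)^2}.$$
If $\|\mathcal E(\theta_t)\|_F\le\frac12$, the left side is at least $\frac14$. Hence $t\ge\kappa(PA)^2/4$, and Theorem 3.5 applies.

(b) A step of size $\eta$ in $V$ maps $\mathcal E$ to $\mathcal E-\eta(PA)^\top PA\,\mathcal E\,G$. This linear map is self-adjoint for the Frobenius inner product. With the stated step size, its eigenvalues lie in $[0,\,1-\kappa(PA)^{-2}\kappa(G)^{-1}]$. The claim follows from Lemmas 3.2 and 3.4. $\square$
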